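# Kron Reduction of Nearly Uniform Electrical Networks with General Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds independent of size and topology are derived for the branches produced by Kron reduction of a network of nearly uniform two-terminal lines. A reduced branch is measured by its relative strength $|Y_{nm}|/\sqrt{|Y_{nn}Y_{mm}|}$. We treat two settings. i) At a fixed frequency, the line phases lie within $\theta$ of a common angle. For fixed $0<\phi<\pi/2$, the supremum of the strengths of reduced branches that deviate from this angle by at least $\phi$ is asymptotic to $e^{1-\phi/\theta}$ as $\theta\to0$. Its order is also found for $\pi/2\le\phi\le\pi$. ii) The lines are series $RL$ elements whose $R/L$ ratios lie within a relative tolerance $\epsilon$ of a common value, and strengths are computed from the inductances alone. For $\epsilon\le1/50$, every reduced branch of strength at least $e^{1-1/\epsilon}$ is positive real, and this threshold cannot be lowered. For every $\epsilon<1$, it is correct to within an absolute factor. Consequently, if the inductances form a homogeneous network with $N\ge3$ terminals and no shunts, the largest tolerance that guarantees passive reduced branches is $1/(\ln N+O(1))$. Sharpness is established with ladder networks.

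## I. Introduction

Kron reduction replaces an electrical network by direct branches between its terminals, and it is widely used to model power grids and coupled circuits [1], [2]. In their study of synchronization, Dhople, Johnson, Dörfler, and Hamadeh use the fact that a network with uniform line characteristics reduces to another such network [1, Lemma 1]; see also [3]. They also observe that, for general lines, the reduced matrix need not describe a passive circuit [1, Section III-B]. Indeed, a star with impedances $\mathrm j$, $\mathrm j$, and $R$ reduces to a triangle containing the impedance $2\mathrm j-1/R$.

Physical lines are only approximately uniform. This paper asks *how strong a reduced branch can be if it departs substantially from the common characteristic of nearly uniform lines*. Small phase differences can accumulate over many eliminated nodes, so no positive tolerance excludes non-passive branches. We show, however, that such branches are exponentially weak in the inverse tolerance, whatever the interior of the network.

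If the line phases deviate by at most $\theta$, a branch of nominal strength $\rho$ deviates by at most $(\ln(1/\rho)+13/4)\tan\theta$, provided this quantity is below $\pi/2$ (Theorem 1). Theorem 2 gives the optimal tradeoff between strength and phase as $\theta\to0$. For $RL$ lines, Theorem 3 gives the strength above which a branch is passive at all frequencies. This threshold is exact for tolerances up to $2\%$ and correct to an absolute factor otherwise. Corollary 2 applies it to inductances that form a homogeneous network, the second class considered in [1].

Earlier work on nonuniform lines includes the exact time-domain reduction of [4], whose states need not correspond to branches between terminals. Phases of reduced lines are examined in examples in [5]. In [6], signs are controlled one elimination at a time, under a hypothesis on the $X/R$ ratios imposed at each step. The closest comparison result we know is that of Muranova and Woess [7, Proposition 3.5], who dominate complex voltages by a walk expansion in an associated resistive network. Their estimate loses a factor $\sec\theta$ per step and requires $\cos\theta$ to exceed the spectral radius of the killed walk, which can be arbitrarily close to one. The standard size-independent estimate confines the numerical range of the reduced matrix to a sector. It permits branches of arbitrary phase and strength $\sin\theta$.

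Our argument has three ingredients. The first is a sensitivity inequality for resistive networks. It is related in spirit to localization of electrical flows [8], [9], but its logarithm involves the strength of one branch instead of the size of the graph. The second is an Agmon-type estimate (see [10]) based on the geometric-mean construction of Hardy weights [11], [12]. The factor $\cos\theta$ in it parallels the dissipativity condition of [13]. The third adapts the Bernstein–Szegő inequality for functions of exponential type [14, Ch. 11] to turn a magnitude bound into a phase bound.

Section II collects preliminaries, and Section III formulates the problem. Sections IV and V derive the bounds at a fixed frequency and for $RL$ networks, respectively. The case studies in Section VI prove sharpness. Section VII lists remaining questions, and the Appendix contains the proofs of two lemmas.

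## II. Notation and Preliminaries

We write $\mathrm j=\sqrt{-1}$ and take arguments in $(-\pi,\pi]$. The relation $f\sim h$ means $f/h\to1$, and $f\asymp h$ means that $f/h$ stays between positive constants.

A real rational function is *positive real* if it is analytic with nonnegative real part for $\operatorname{Re}s>0$. The nonzero positive-real functions are exactly the admittances of transformerless $RLC$ one-ports [15]. We call a branch *passive* if its admittance is positive real.

Two facts from complex analysis are used.

**(F1)** A subharmonic function that is bounded above on a bounded plane domain, and has nonpositive upper limits at all but finitely many boundary points, is nonpositive [16, Section 3.6].

**(F2)** Let $T$ be analytic in the unit disc, with $T(0)=0$ and $\operatorname{Im}T(\zeta)\operatorname{Im}\zeta\ge0$. Then there is a nonnegative measure $\mu$ of mass $T'(0)$ such that [17]
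$$
T(\zeta)=\int_{-1}^1\frac{\zeta}{1-2\tau\zeta+\zeta^2}\,\mathrm d\mu(\tau).
$$

## III. Network Model and Problem Statement

### A. Electrical Network Model

Consider a finite connected network with $N\ge2$ boundary nodes $\mathcal N$ and interior nodes $\mathcal I$. Parallel branches are allowed. If there are shunt elements, the ground is counted as a boundary node, so the assumptions below apply to the shunts as well.

The network has *spread at most* $\theta<\pi/2$ if, after division by a common phase factor, its branch admittances are
$$
y_e=g_ee^{\mathrm j\vartheta_e},\qquad g_e>0,\qquad|\vartheta_e|\le\theta. \tag{1}
$$
We assume that this division has been made. The resistive network with conductances $g_e$ is the *nominal network*. The interior block of the nodal admittance matrix has positive definite real part, so the Kron-reduced matrix
$$
Y=Y_{\mathcal{NN}}-Y_{\mathcal{NI}}Y_{\mathcal{II}}^{-1}Y_{\mathcal{NI}}^{\mathrm T}
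$$
is well defined.

For a branch $e=(k,l)$, put $\nabla_ef=f_k-f_l$. A voltage vector $f$ is *harmonic* if its interior current injections vanish. For harmonic $f$ and arbitrary $h$, summation by parts gives
$$
Q_y(f,h):=\sum_ey_e\nabla_ef\,\nabla_eh=h_{\mathcal N}^{\mathrm T}Yf_{\mathcal N}. \tag{2}
$$

Fix distinct $n,m\in\mathcal N$ and write
$$
a=Y_{nn},\qquad b=Y_{mm},\qquad w=-Y_{nm}.
$$
Thus $w$ is the admittance of the reduced branch $(n,m)$. Its *relative strength* is $|w|/\sqrt{|ab|}$. Let $u$ and $v$ be the harmonic voltages that equal one at $n$ and at $m$, respectively, and vanish at all other boundary nodes. A subscript $0$ refers to the nominal network, in which $u_0,v_0\ge0$.

We assume that $n$ and $m$ are joined by a path whose intermediate nodes, if any, are interior. Otherwise $w=0$ for all admittances. Under this assumption $w_0>0$, and we define the *nominal strength* and *attenuation* by
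$$
\rho=\frac{w_0}{\sqrt{a_0b_0}}\in(0,1],\qquad\ell=\ln\frac1\rho .
$$
Let $\Delta$ be the Laplacian of the nominal network. The normalized voltages $U=u_0/\sqrt{a_0}$ and $V=v_0/\sqrt{b_0}$ satisfy
$$
\begin{aligned}
(\Delta U)_n&=\sqrt{a_0}, & (\Delta U)_m&=-\rho\sqrt{b_0},\\
(\Delta V)_n&=-\rho\sqrt{a_0}, & (\Delta V)_m&=\sqrt{b_0}.
\end{aligned}\tag{3}
$$

The following estimates are standard.

**Lemma 1.** *Under (1), $a_0\cos\theta\le\operatorname{Re}a\le|a|\le a_0\sec\theta$, and likewise for $b$. Moreover,*
$$
|\operatorname{Im}w|\le\tan\theta\,\sqrt{\operatorname{Re}a\,\operatorname{Re}b}. \tag{4}
$$

*Proof.* Since $a=Q_y(u,\bar u)$, Dirichlet's principle gives $\operatorname{Re}a\ge Q_g(u,\bar u)\cos\theta\ge a_0\cos\theta$. Since also $a=Q_y(u,u_0)$, Cauchy–Schwarz gives $|a|^2\le a_0Q_g(u,\bar u)\le a_0|a|\sec\theta$.

For $\tau>0$, the numbers $\tau^2a+\tau^{-2}b\pm2w$ have the form $Q_y(f,\bar f)$, so they lie in the sector $|\arg z|\le\theta$. Subtracting their imaginary parts yields
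$$
4|\operatorname{Im}w|\le2\tan\theta\,(\tau^2\operatorname{Re}a+\tau^{-2}\operatorname{Re}b).
$$
Minimizing over $\tau$ proves (4). ∎

### B. Problem Statement

For $0<\phi\le\pi$, let $S(\theta,\phi)$ be the supremum of $|w|/\sqrt{|ab|}$ over all networks satisfying (1) and all nonzero reduced branches with $|\arg w|\ge\phi$. The numbers of boundary and interior nodes are unrestricted. We seek the behavior of $S(\theta,\phi)$ for small $\theta$. For $RL$ networks, we also seek the strength above which $w(s)$ must be positive real.

## IV. Phase of Kron-Reduced Branches at a Fixed Frequency

### A. Comparison with the Nominal Network

By (2), $w=-Q_y(u,v)$. Variations of $u$ and $v$ vanish on $\mathcal N$, so (2) also gives
$$
\frac{\partial w}{\partial y_e}=-\nabla_eu\,\nabla_ev. \tag{5}
$$
We first bound the total sensitivity of a reduced branch to all the lines.

**Lemma 2.** *The nominal network satisfies*
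$$
\sum_eg_e\,|\nabla_eu_0\,\nabla_ev_0|\le(1+\ell)\,w_0. \tag{6}
$$

*Proof.* For a nonzero point $(U,V)$ of the closed positive quadrant, let $\nu$ be the ratio $V/U$ clipped to the interval $[\rho,1/\rho]$. Define
$$
X_1=\nu U-V\ln\nu,\qquad X_2=V/\nu+U\ln\nu,
$$
with both functions zero at the origin. They are continuous and positively homogeneous of degree one.

The rays $V=\rho^{\pm1}U$ divide any segment in the quadrant into at most three pieces. On each piece, $\nu$ is constant or equals $V/U$. In both cases the terms containing $\mathrm d\nu$ vanish, and
$$
\mathrm dX_1=\nu\,\mathrm dU-\ln\nu\,\mathrm dV,\qquad
\mathrm dX_2=\nu^{-1}\mathrm dV+\ln\nu\,\mathrm dU .
$$
Evaluate $X_1,X_2$ at the nodal values $(U_k,V_k)$, and integrate along the segment joining the values at the two ends of a branch $e$. The logarithmic terms cancel, leaving
$$
\nabla_eU\,\nabla_eX_1+\nabla_eV\,\nabla_eX_2
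=\int_0^1\!\big[\nu(\nabla_eU)^2+\nu^{-1}(\nabla_eV)^2\big]\mathrm d\tau
\ge2|\nabla_eU\,\nabla_eV|.
$$
Multiply by $g_e$ and sum over $e$. By (2), (3), and homogeneity, the left side sums to
$$
X_1(1,0)-\rho X_1(0,1)+X_2(0,1)-\rho X_2(1,0)=2\rho(1+\ell).
$$
Multiplication by $\sqrt{a_0b_0}/2$ gives (6). ∎

**Corollary 1.** *Let $g_e/M\le g'_e\le Mg_e$ for all $e$, where $M\ge1$. The corresponding quantities of the resistive network $g'$ satisfy*
$$
\sqrt{a'b'}\le M\sqrt{a_0b_0},\qquad
w'\le M\rho^{1/M}\sqrt{a_0b_0},\qquad
\ell'+2\le M(\ell+2). \tag{7}
$$

*Proof.* Interpolate by $g_e(x)=g_ee^{c_ex}$, where $|c_e|\le1$ and $0\le x\le\ln M$. Dirichlet's principle gives $\sqrt{a(x)b(x)}\le e^x\sqrt{a_0b_0}$. Hence
$$
J(x):=x+\ln\frac{\sqrt{a_0b_0}}{w(x)}\ge\ell(x),\qquad J(0)=\ell .
$$
By (5) and (6), $|\mathrm dJ/\mathrm dx-1|\le1+\ell(x)\le1+J$. Integration gives $\ell e^{-x}\le J(x)\le(\ell+2)e^x-2$. Set $x=\ln M$. ∎

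The next lemma, proved in Appendix A, accounts for the phases of the lines.

**Lemma 3.** *Under (1), the rescaled branch admittance*
$$
\widehat w:=\frac{w\cos^3\theta}{\rho^{\cos\theta}\sqrt{a_0b_0}} \tag{8}
$$
*satisfies $|\widehat w|\le1$.*

Together, Corollary 1 and Lemma 3 control the growth of $w$ under complex changes of the admittances. Appendix B converts this growth bound into the following constraint on the phase.

**Lemma 4.** *Assume (1) with $\theta>0$. For $\beta\ge0$ and $0<r<\pi/2$, put*
$$
\eta=\int_0^\theta\sec t\,\mathrm dt,\qquad
\kappa=\frac1r\operatorname{arcsinh}\big(\sec^3r\,\cosh\beta r\big).
$$
*Then*
$$
\arccos\operatorname{Re}\big(\widehat w\,e^{\mathrm j\beta\eta}\big)\le\theta+\ell\sin\theta+\kappa\eta. \tag{9}
$$

### B. Bounds on the Phase

**Theorem 1.** *Assume (1), and let $\Psi=(\ell+13/4)\tan\theta$. Then $\arccos\operatorname{Re}\widehat w\le\Psi$. In particular, if $\Psi<\pi/2$, then $w\ne0$ and*
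$$
|\arg w|\le\Big(\ln\frac1\rho+\frac{13}4\Big)\tan\theta. \tag{10}
$$

The interior of the network enters (10) only through $\rho$, so a single real Kron reduction suffices to evaluate the bound for every branch.

*Proof of Theorem 1.* If $\theta=0$, then $\widehat w=1$. Otherwise take $\beta=0$ and $r=\pi/4$ in Lemma 4. Then $\kappa=(4/\pi)\ln(3+2\sqrt2)<9/4$, and each of $\theta$, $\sin\theta$, and $\eta$ is at most $\tan\theta$. This proves the first claim. If $\Psi<\pi/2$, then $\operatorname{Re}\widehat w\ge\cos\Psi>0$. Since $|\widehat w|\le1$, it follows that $\cos(\arg w)\ge\cos\Psi$. ∎

**Theorem 2.** *For fixed $\phi$, as $\theta\to0$:*

1. *$S(\theta,\phi)\sim e^{1-\phi/\theta}$ if $0<\phi<\pi/2$;*
2. *$S(\theta,\pi/2)\asymp e^{-\pi/(2\theta)}$;*
3. *$S(\theta,\phi)\asymp\theta\,e^{-\pi/(2\theta)}$ if $\pi/2<\phi\le\pi$, with constants depending on $\phi$.*

The exponent saturates at $\pi/2$. Below this angle, a single ladder is asymptotically optimal. Above it, two ladders with phases just beyond $\pm\pi/2$ can be connected in parallel to produce a negative admittance.

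*Proof of Theorem 2.* The lower bounds are proved in Section VI-A. For the upper bounds, Lemma 1 and (8) give
$$
\frac{|w|}{\sqrt{|ab|}}\le|\widehat w|\,e^{-\ell\cos\theta}\sec^4\theta. \tag{11}
$$

Let $\phi<\pi/2$. Conjugating all admittances if necessary, we may assume $\arg w\in[\phi,\pi]$. In Lemma 4, choose $\beta=(\pi/2-\phi)/\eta$ and $r=\beta^{-1/2}$, so that $\beta\to\infty$ as $\theta\to0$. The left side of (9) is then at least $\pi/2$. For $M\ge1$ and $\tau\ge0$,
$$
\operatorname{arcsinh}(M\tau)\le\ln M+\operatorname{arcsinh}\tau,\qquad
\operatorname{arcsinh}(\cosh\tau)\le\tau+e^{-\tau}. \tag{12}
$$
Therefore $\kappa\le\beta+(3\ln\sec r+e^{-\beta r})/r=\beta+o(1)$. Now (9) yields $\ell\sin\theta\ge\phi-\theta-o(\theta)$, and hence
$$
\ell\cos\theta\ge\phi/\theta-1-o(1),
$$
uniformly over networks. Substitution in (11) proves the first upper bound.

Let $\phi\ge\pi/2$. Theorem 1 forces $\Psi\ge\pi/2$, so
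$$
\ell=\tfrac\pi2\cot\theta-\tfrac{13}4+\tau\qquad\text{for some }\tau\ge0.
$$
Together with (11), this proves the second upper bound. If $\phi>\pi/2$, Theorem 1 also gives
$$
|\widehat w|\,|\cos\phi|\le-\operatorname{Re}\widehat w\le\Psi-\pi/2=\tau\tan\theta .
$$
Since $\tau e^{-\tau\cos\theta}\le\sec\theta$, the third upper bound follows from (11). ∎

## V. Passivity of Kron-Reduced Branches in RL Networks

### A. Networks with General Topologies

Let $0<\epsilon<1$. An $RL$ network has *tolerance* $\epsilon$ if, for some $r_0>0$, every branch satisfies
$$
y_e(s)=\frac1{R_e+sL_e},\qquad L_e>0,\qquad\Big|\frac{R_e}{L_e}-r_0\Big|\le\epsilon r_0 .
$$
For such networks, $\rho$ and $\ell$ are computed from the conductances $1/L_e$. They depend neither on the resistances nor on the frequency.

**Theorem 3.** *The following statements hold for $RL$ networks with tolerance $\epsilon\in(0,1)$.*

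1. *Every reduced branch with $\rho\ge e^{21/4-1/\epsilon}$ is passive.*
2. *If $\epsilon\le1/50$, every reduced branch with $\rho\ge e^{1-1/\epsilon}$ is passive.*
3. *There are networks with three boundary nodes and a non-passive reduced branch for which $\rho$ is arbitrarily close to $e^{1-1/\epsilon}$.*

For example, at a tolerance of $5\%$, every non-passive branch has $\rho<4\times10^{-7}$.

*Proof of Theorem 3.* Statement 3 is proved in Section VI-B. For the others, rescale so that $r_0=1$, and write $R_e/L_e=1+\epsilon_e$ with $|\epsilon_e|\le\epsilon$. Put $\zeta=1/(s+1)$. Then $w(s)=\zeta W(\zeta)$, where $W$ is the reduced branch admittance for the lines
$$
\frac1{L_e(1+\epsilon_e\zeta)}.
$$
These admittances have positive real parts for $|\zeta|<1/\epsilon$, so $W$ is analytic there.

Let $\zeta=x+\mathrm jt$ with $|\zeta|\le1$. The lines then satisfy (1) with $\tan\theta=\epsilon|t|/(1-\epsilon)$. Their moduli are within a factor $M=1/(1-\epsilon)$ of $1/L_e$. By (7), their nominal attenuation $\ell'$ obeys $\ell'+13/4\le M(\ell+13/4)$. Thus the quantity $\Psi$ of Theorem 1 is at most $c_0|t|$, where
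$$
c_0=\frac{\epsilon(\ell+13/4)}{(1-\epsilon)^2}.
$$
In statement 1, $c_0\le(1-2\epsilon)/(1-\epsilon)^2\le1$, and we put $c=1$. In statement 2,
$$
c_0\le\frac{1+9\epsilon/4}{(1-\epsilon)^2}\le\frac{1.045}{0.9604}<\frac{23}{21},
$$
and we put $c=23/21$. In both cases $c<\pi/2$, so Theorem 1 gives
$$
W(\zeta)\ne0,\qquad|\arg W(\zeta)|\le c\,|\operatorname{Im}\zeta|\qquad(|\zeta|\le1). \tag{13}
$$

The function $w(s)$ is analytic in the closed right half-plane and vanishes at infinity. By the minimum principle, conjugation, and continuity, it suffices to prove $\operatorname{Re}w\ge0$ at $s=-\mathrm j\cot\phi$ for $0<\phi<\pi/2$. At these points,
$$
x=|\zeta|^2=\sin^2\phi,\qquad t=\sin\phi\cos\phi,\qquad\arg\zeta=\pi/2-\phi. \tag{14}
$$
It is therefore enough to show $|\arg W|\le\phi$. When $c=1$, this follows from (13) and $t\le\phi$, which proves statement 1.

For statement 2, relations (5) and (6) give the additional bound
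$$
|W'(0)/W(0)|\le\epsilon(1+\ell)\le1 .
$$
By (13), both functions $T_\pm(\zeta)=c\zeta\pm\ln(W(\zeta)/W(0))$ satisfy the hypotheses of (F2), and $T_\pm'(0)\ge c-1$. At the points (14), for $|\tau|\le1$, convexity in $\tau$ gives $|1-2\tau\zeta+\zeta^2|\le|1+\zeta|^2=1+3x$. Hence
$$
\operatorname{Im}\frac{\zeta}{1-2\tau\zeta+\zeta^2}
=\frac{t(1-|\zeta|^2)}{|1-2\tau\zeta+\zeta^2|^2}
\ge\frac{t(1-x)}{(1+3x)^2}.
$$
The last expression is nonnegative and at least $t(1-7x)$. Thus $\operatorname{Im}T_\pm\ge(c-1)t(1-7x)$. Since $7(c-1)=2/3$, we obtain
$$
|\arg W|\le\sin\phi\cos\phi\,\big(1+\tfrac23\sin^2\phi\big)\le\phi .
$$
The final inequality holds because the difference of its two sides vanishes at zero and has derivative $\frac83\sin^4\phi$. ∎

### B. Networks with Homogeneous Inductances

Call an $RL$ network without shunts *inductively homogeneous* if, when its resistances are set to zero, all pairs of boundary nodes have the same effective impedance. By [1, Lemma 2], this holds exactly when all reduced branches of the inductive network have the same admittance. In that case $\rho=1/(N-1)$ for every pair.

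**Corollary 2.** *Let $N\ge3$. Let $\epsilon_N$ be the supremum of the tolerances for which every inductively homogeneous network with $N$ boundary nodes has only passive reduced branches. Then*
$$
\ln(N-1)+1\le\frac1{\epsilon_N}\le\ln(N-1)+\frac{21}4,
$$
*with equality on the left whenever $\ln(N-1)\ge49$.*

*Proof.* The left inequality is proved in Section VI-C. The right inequality and the equality case then follow from statements 1 and 2 of Theorem 3 with $\ell=\ln(N-1)$. ∎

For instance, a tolerance of $10\%$ is admissible for $N\le116$, with any number of interior nodes.

## VI. Case Studies

All the lower bounds come from one family of ladders. Fix $\lambda>0$ and impedances $z_{\mathrm s},z_{\mathrm p}$. Join $n$ to $m$ by a path of $K+2$ branches. The first and last have impedance $z_{\mathrm s}$, and each of the $K$ middle branches has impedance $\lambda z_{\mathrm s}/K$. Connect the far end of each middle branch to a third boundary node by a rung of admittance $\lambda/(Kz_{\mathrm p})$.

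As $K\to\infty$, the chain matrix of this two-port converges to
$$
\begin{bmatrix}1&z_{\mathrm s}\\0&1\end{bmatrix}
\exp\left(\lambda\begin{bmatrix}0&z_{\mathrm s}\\1/z_{\mathrm p}&0\end{bmatrix}\right)
\begin{bmatrix}1&z_{\mathrm s}\\0&1\end{bmatrix}.
$$
With $\mu=\sqrt{z_{\mathrm s}/z_{\mathrm p}}$, the limiting admittances therefore satisfy
$$
\begin{aligned}
1/w&=z_{\mathrm s}\big[2\cosh\lambda\mu+(\mu+\mu^{-1})\sinh\lambda\mu\big],\\
a/w&=b/w=\cosh\lambda\mu+\mu\sinh\lambda\mu .
\end{aligned}\tag{15}
$$
For $z_{\mathrm s}=z_{\mathrm p}=1$, this gives $a_0=b_0=1/2$, $w_0=e^{-\lambda}/2$, and $\rho=e^{-\lambda}$. In each construction below, $K$ is chosen last. Strict inequalities for (15) then hold for a finite ladder.

### A. Ladders at a Fixed Frequency

Take $z_{\mathrm s}=e^{-\mathrm j\theta}$ and $z_{\mathrm p}=e^{\mathrm j\theta}$. Then (1) holds, $\mu=e^{-\mathrm j\theta}$, and
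$$
1/w=e^{-\mathrm j\theta}\big[(1+\cos\theta)e^{\lambda\mu}+(1-\cos\theta)e^{-\lambda\mu}\big].
$$
Hence, uniformly in $\lambda>0$,
$$
w=\tfrac12e^{-\lambda\cos\theta}e^{\mathrm j(\theta+\lambda\sin\theta)}\big(1+O(\theta^2)\big),\qquad a=b=\tfrac12+O(\theta).
$$

For $\phi\le\pi/2$, choose $\lambda\sin\theta=\phi-\theta+\theta^{3/2}$. For small $\theta$, we have $\arg w>\phi$, and the relative strength is $(1+o(1))e^{1-\phi/\theta}$.

For $\phi>\pi/2$, choose $\lambda\sin\theta=\pi/2$ and connect the ladder in parallel with its complex conjugate. The reduced branch is real for every $K$, and its limit is
$$
w+\bar w=e^{-(\pi/2)\cot\theta}\big(-\sin\theta+O(\theta^2)\big).
$$
The diagonal entries are $1+O(\theta)$. The branch thus has phase $\pi$ and relative strength $(1+o(1))\theta e^{-\pi/(2\theta)}$. This completes the proof of Theorem 2.

### B. RL Ladder

Take $z_{\mathrm s}=s+1-\epsilon$ and $z_{\mathrm p}=s+1+\epsilon$. The ladder has tolerance $\epsilon$, and $\rho\to e^{-\lambda}$ as $K\to\infty$. For large $|s|$, we have $\mu=1-\epsilon/s+O(s^{-2})$ and $\mu+\mu^{-1}=2+O(s^{-2})$. By (15),
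$$
\frac1{w(s)}=2e^\lambda\big[s+1-\epsilon(1+\lambda)\big]+O(1/s).
$$
If $\lambda>1/\epsilon-1$, then $\operatorname{Re}w(\mathrm j\omega)<0$ at some large $\omega$. At that frequency, the same holds for all sufficiently large $K$. Letting $\lambda$ decrease to $1/\epsilon-1$ proves statement 3 of Theorem 3.

### C. Network with Homogeneous Inductances

Suppose $1<1/\epsilon<\ln(N-1)+1$, and choose $1/\epsilon-1<\lambda<\ln(N-1)$. In the $RL$ ladder, replace the third boundary node by $N-2$ boundary nodes, and divide the admittance of each rung equally among them. This leaves $w(s)$ unchanged, because these nodes are all at zero voltage when $w$ is computed.

Consider the conductances $1/L_e$ in the limit $K\to\infty$. By symmetry, the reduced branch from $n$ or $m$ to a new node has conductance
$$
\frac{a_0-w_0}{N-2}=\frac{1-e^{-\lambda}}{2(N-2)}.
$$
A unit voltage at one new node produces the voltage $(1-u_0-v_0)/(N-2)$ along the path. The rungs have total conductance $\lambda$, and they carry total current $a_0-w_0$ under each of $u_0$ and $v_0$. The reduced branch between two new nodes therefore has conductance
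$$
\frac{\lambda-1+e^{-\lambda}}{(N-2)^2}<\frac{\cosh\lambda-1}{(N-2)^2}=\frac{e^{-\lambda}}2\Big(\frac{e^\lambda-1}{N-2}\Big)^2 .
$$
Since $e^\lambda-1<N-2$, both conductances are strictly smaller than $w_0=e^{-\lambda}/2$.

Fix $K$ so large that these inequalities persist and $w(s)$ is not positive real. Across every boundary pair other than $\{n,m\}$, add a line with $R/L=1$ whose inverse inductance makes up the difference. The resulting network is inductively homogeneous, has tolerance $\epsilon$, and retains the non-passive branch $w(s)$. This completes the proof of Corollary 2.

## VII. Concluding Remarks and Directions for Future Work

We showed that Kron reduction of nearly uniform lines can rotate a branch by a fixed angle only if the branch is exponentially weak. For $RL$ lines, this gives a passivity test that requires only the inductances and the tolerance.

The threshold $e^{1-1/\epsilon}$ is proved exact only for $\epsilon\le1/50$, and we do not know whether it is exact for all $\epsilon<1$. The leading constants in statements 2 and 3 of Theorem 2 also remain undetermined. Another question is whether these branchwise estimates can extend the synchronization conditions of [1] to nearly uniform networks, whose reduced matrices need not be normal.

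## Appendix

### A. Proof of Lemma 3

Put $\alpha=\cos\theta$, and define $\gamma\ge0$ by $\cosh\gamma=1/\rho$. Let $\mathcal P$ be the set of nodes where $U+V>0$. It consists of $n$, $m$, and the components of the interior graph adjacent to them. In particular, $u$ and $v$ also vanish outside $\mathcal P$. Define
$$
p=e^{\gamma/2}U+e^{-\gamma/2}V,\qquad q=e^{-\gamma/2}U+e^{\gamma/2}V,\qquad\chi=\sqrt{pq}.
$$
Set $h=\frac12\ln(p/q)$ on $\mathcal P$ and $h=0$ elsewhere. Then $h_n=\gamma/2$ and $h_m=-\gamma/2$.

*A Hardy inequality.* We claim that every real $\psi$ supported on $\mathcal P$ satisfies
$$
\mathcal H(\psi):=\sum_{e=(k,l)}g_e\big[\psi_k^2+\psi_l^2-2\psi_k\psi_l\cosh(h_k-h_l)\big]\ge0. \tag{16}
$$
Let $H$ be the symmetric matrix of this form on $\mathcal P$. Its off-diagonal entries are nonpositive. The identity $2\chi_k\chi_l\cosh(h_k-h_l)=p_kq_l+q_kp_l$ gives
$$
2\chi_k(H\chi)_k=p_k(\Delta q)_k+q_k(\Delta p)_k .
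$$
The right side vanishes at interior nodes. At $n$ and $m$, it equals $2-2\rho\cosh\gamma=0$ by (3). Hence $H\chi=0$, and
$$
\mathcal H(\psi)=\sum_{\substack{k,l\in\mathcal P\\k<l}}(-H_{kl})\chi_k\chi_l\Big(\frac{\psi_k}{\chi_k}-\frac{\psi_l}{\chi_l}\Big)^2\ge0 .
$$

*A weighted power inequality.* Let $f$ be complex and supported on $\mathcal P$, and put $\psi=e^{\alpha h}f$. For $e=(k,l)$, write $d=h_k-h_l$ and $c=\cos\vartheta_e\ge\alpha$. The contribution of $e$ to $\operatorname{Re}Q_y(f,e^{2\alpha h}\bar f)$, divided by $g_e$, is
$$
\begin{aligned}
&c\big(|\psi_k|^2+|\psi_l|^2\big)-2\operatorname{Re}\big[\bar\psi_k\psi_l\cosh(\alpha d+\mathrm j\vartheta_e)\big]\\
&\qquad\ge c\big(|\psi_k|^2+|\psi_l|^2\big)-2|\psi_k\psi_l|\sqrt{c^2+\sinh^2\alpha d}.
\end{aligned}
$$
The derivative of the last expression with respect to $c$ is at least $(|\psi_k|-|\psi_l|)^2$, so we may replace $c$ by $\alpha$. Since $|\sinh\alpha d|\le\alpha|\sinh d|$, the square root is then at most $\alpha\cosh d$. Summing over $e$ and using (16), we get
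$$
\operatorname{Re}Q_y(f,e^{2\alpha h}\bar f)\ge\alpha\,\mathcal H(|\psi|)\ge0. \tag{17}
$$

*Evaluation at the boundary.* Take $f=f_nu+f_mv$. By (2), inequality (17) becomes
$$
|\psi_n|^2\operatorname{Re}a+|\psi_m|^2\operatorname{Re}b
\ge\operatorname{Re}\big[(we^{\alpha\gamma}+\bar we^{-\alpha\gamma})\bar\psi_n\psi_m\big].
$$
Since $\psi_n,\psi_m\in\mathbb C$ are arbitrary,
$$
\operatorname{Re}a\operatorname{Re}b\ge\tfrac14|we^{\alpha\gamma}+\bar we^{-\alpha\gamma}|^2=|w|^2\cosh^2\alpha\gamma-(\operatorname{Im}w)^2 .
$$
Lemma 1 now yields $|w|\cosh\alpha\gamma\le\alpha^{-2}\sqrt{a_0b_0}$. Finally, subadditivity of $\tau\mapsto\tau^\alpha$ and the inequalities $2^{\alpha-1}\ge e^{\alpha-1}\ge\alpha$ give
$$
\cosh\alpha\gamma\ge2^{\alpha-1}(\cosh\gamma)^\alpha\ge\alpha\rho^{-\alpha}.
$$
Thus $|w|\le\alpha^{-3}\rho^\alpha\sqrt{a_0b_0}$. ∎

### B. Proof of Lemma 4

For $z=x+\mathrm jt$ in the strip $|t|<\pi/2$, consider the admittances $g_e\exp(z\vartheta_e/\theta)$. Their reduced branch $w(z)$ is analytic and is real on the real axis. It equals $w_0$ at $z=0$ and the given $w$ at $z=\mathrm j\theta$.

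The network at $z$ has spread at most $|t|$, and its nominal network is the network at $x$. Lemma 3, followed by Corollary 1 with $M=e^{|x|}$, gives
$$
\begin{aligned}
|w(z)|&\le\sec^3t\;\big(a(x)b(x)\big)^{(1-\cos t)/2}\,w(x)^{\cos t}\\
&\le\sec^3t\,\sqrt{a_0b_0}\,\exp\big(|x|-\ell e^{-|x|}\cos t\big).
\end{aligned}\tag{18}
$$
Define
$$
F(z)=\frac{w(z)\,e^{\ell\cosh z}\cosh^3z}{\sqrt{a_0b_0}},\qquad\xi(z)=\int_0^z\frac{\mathrm dz'}{\cosh z'}.
$$
Then $F(0)=1$, $F(\mathrm j\theta)=\widehat w$, and $\xi(\mathrm j\theta)=\mathrm j\eta$. The functions
$$
\sigma=\operatorname{Re}\xi=\arctan\frac{\sinh x}{\cos t},\qquad
A=\operatorname{Re}(z+\ell\sinh z)=x+\ell\sinh x\cos t
$$
are harmonic in the strip and odd in $x$. Since $|\cosh z|=\cos t\sec\sigma$, inequality (18) becomes
$$
|F(z)|\le e^{|A|}\sec^3\sigma. \tag{19}
$$

Now put
$$
G(z)=\tfrac12\big[F(z)e^{\beta\xi(z)}+F(-z)e^{-\beta\xi(z)}\big].
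$$
By (19), $|G|\le e^{|A|}\sec^3\sigma\cosh\beta\sigma$. On the imaginary axis the two summands are conjugate, so $G$ takes values in $[-1,1]$ there. Also $G(0)=1$ and $G(\mathrm j\theta)=\operatorname{Re}(\widehat we^{\mathrm j\beta\eta})$.

The Green function $|\operatorname{Im}\arccos(\cdot)|$ of $\mathbb C\setminus[-1,1]$ is continuous and subharmonic on $\mathbb C$. Hence $P=|\operatorname{Im}\arccos G|$ is subharmonic in the strip. It vanishes on the imaginary axis and satisfies $P\le\operatorname{arcsinh}|G|$.

The region $\Omega=\{0<\sigma<r\}$ is bounded, and $P$ is bounded on it. Apart from the two points $\pm\mathrm j\pi/2$, its boundary consists of a segment of the imaginary axis and the curve $\sigma=r$. On the segment, $P=A=\sigma=0$. On the curve, the first inequality in (12) gives $P\le A+\kappa r$. By (F1),
$$
P\le A+\kappa\sigma\quad\text{in }\Omega. \tag{20}
$$

Near a point $\mathrm jt$ with $|G(\mathrm jt)|<1$, the function $\arccos G$ is analytic and is real on the imaginary axis. Divide (20) by $x$ and let $x$ decrease to zero. The Cauchy–Riemann equations give
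$$
\Big|\frac{\mathrm d}{\mathrm dt}\arccos G(\mathrm jt)\Big|\le1+\ell\cos t+\kappa\sec t .
$$
Integrate from the last $t\in[0,\theta]$ at which $G(\mathrm jt)=1$. Stop at $\theta$, or earlier if $G$ reaches $-1$, where $\arccos G$ already has its largest possible value. In either case,
$$
\arccos G(\mathrm j\theta)\le\theta+\ell\sin\theta+\kappa\eta,
$$
which is (9). ∎

## References

[1] S. V. Dhople, B. B. Johnson, F. Dörfler, and A. O. Hamadeh, "Synchronization of nonlinear circuits in dynamic electrical networks with general topologies," *IEEE Trans. Circuits Syst. I*, vol. 61, no. 9, pp. 2677–2690, 2014. Numbering follows arXiv:1310.4550.

[2] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, no. 1, pp. 150–163, 2013.

[3] S. Y. Caliskan and P. Tabuada, "Towards Kron reduction of generalized electrical networks," *Automatica*, vol. 50, no. 10, pp. 2586–2590, 2014.

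[4] M. K. Singh, S. Dhople, F. Dörfler, and G. B. Giannakis, "Time-domain generalization of Kron reduction," arXiv:2203.12084, 2022.

[5] P. Monshizadeh, N. Monshizadeh, C. De Persis, and A. van der Schaft, "Output impedance diffusion into lossy power lines," arXiv:1702.01488, 2017.

[6] A. Gholami and X. A. Sun, "Stability of multi-microgrids: New certificates, distributed control, and Braess's paradox," arXiv:2103.15308, 2021.

[7] A. Muranova and W. Woess, "Networks with complex weights: Green function and power series," *Mathematics*, vol. 10, art. 820, 2022. Numbering follows arXiv:2201.09085.

[8] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2018.

[9] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, "A tight bound on localization of electrical flows," preprint, 2026.

[10] M. Keller and F. Pogorzelski, "Agmon estimates for Schrödinger operators on graphs," arXiv:2104.04737, 2021.

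[11] B. Devyver, M. Fraas, and Y. Pinchover, "Optimal Hardy weight for second-order elliptic operator: An answer to a problem of Agmon," *J. Funct. Anal.*, vol. 266, 2014.

[12] M. Keller, Y. Pinchover, and F. Pogorzelski, "Optimal Hardy inequalities for Schrödinger operators on graphs," *Commun. Math. Phys.*, vol. 358, 2018.

[13] A. Cialdea and V. Maz'ya, "Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients," *J. Math. Pures Appl.*, vol. 84, 2005.

[14] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[15] R. Bott and R. J. Duffin, "Impedance synthesis without use of transformers," *J. Appl. Phys.*, vol. 20, p. 816, 1949.

[16] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[17] M. S. Robertson, "On the coefficients of a typically-real function," *Bull. Amer. Math. Soc.*, vol. 41, pp. 565–572, 1935.
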